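# Adam's Adaptivity Cannot Be Scheduled: A Quadratic Gap under Non-uniform Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the $(L_0,L_1)$-smooth condition, Adam is known to outperform SGD even when a few hyperparameters of SGD are tuned after the objective is fixed. We ask whether this advantage survives when the *entire* learning-rate schedule is tuned. With exact gradients it does not, since the rates of a clipped run can be recorded and replayed. We prove that under random reshuffling it does. Let $N=L_1\Delta/\epsilon$, where $\Delta$ bounds the initial loss and $\epsilon$ is the target gradient norm. We construct one objective, with three nearly identical components, on which Adam needs $\tilde O(N)$ steps for every ordering, while reshuffled SGD needs $\tilde\Omega(N^2)$ steps for every schedule. A constant learning rate is therefore worst-case optimal under strong growth, up to logarithms, even among schedules that know the objective. For exact gradients we determine the value of partial tuning. With $K$ monotone pieces chosen in hindsight, or with the best of $2^K$ prescribed schedules, the complexity is $\tilde\Theta(L_0\Delta/\epsilon^2+N^2/K)$.

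## 1 Introduction

Consider the training problem

$$\min_w\ f(w)=\frac1n\sum_i f_i(w),$$

where the $n$ components are visited in a fresh random order in each epoch. When curvature can grow with the gradient norm, as the $(L_0,L_1)$-smooth condition [2] allows, the largest safe learning rate changes along the trajectory. Adam [3] responds to these changes automatically.

Wang et al. [1] used this condition to compare reshuffled Adam with SGD. They stressed that a lower bound for SGD should fix the objective and the initial point *before* the learning rate is tuned. They proved such a bound for the rates $\eta_1/\sqrt k$.

Practitioners tune much more than one number: they also choose warm-up, decay and restarts. This suggests taking the order of quantifiers in [1] to its limit.

> *If every learning rate of SGD may be chosen with full knowledge of the objective, does Adam retain any advantage?*

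No full-batch example can give a positive answer in the worst case. Clipped gradient descent has optimal complexity [4, 5], and its rates on a fixed objective form a schedule. Reshuffling seems unlikely to change this, because its noise cancels to first order within an epoch. We show that it changes the complexity by a polynomial factor, even when the noise is very small.

**Our Contribution:** Write $N=L_1\Delta/\epsilon$.

- We construct a fixed three-component problem on which reshuffled SGD, under any schedule, succeeds within $T$ steps with probability $\tilde O(T/N^2)$. Coordinate-wise Adam succeeds within $\tilde O(N)$ steps on every trajectory. The component gradients differ from the full gradient by a relative error of at most $1/N$.
- The exponent $2$ is optimal, and a constant learning rate attains it.
- For full-batch descent we find, up to logarithms, the trade-off between running time and the complexity of the schedule. Saving a factor $K$ takes about $K$ monotone pieces, or a list of about $2^K$ candidate schedules.

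**Organization of this paper.** Sections 2 and 3 cover earlier work and the setting. Section 4 states the main theorem, and Section 5 explains its proof. Section 6 treats exact gradients. Sections 7 and 8 discuss scope and open questions. Complete proofs are in the appendices.

## 2 Related works

**Lower bounds under relaxed smoothness.** For constant-rate gradient descent, the bound $\tilde\Omega(N^2)$ originates in [2, 6], where the objective depends on the rate. The objective is fixed first in [1]. The closest result to ours is that of Wang et al. [7], who fix the objective first and prove $\tilde\Omega(N^2)$ for every constant learning rate and constant momentum. They also give stochastic examples on which momentum SGD fails to converge, in a model that does not require smooth components.

Liu et al. [8] treat non-increasing schedules on a larger function class, with the objective chosen after the schedule. Crawshaw and Liu [9] treat AdaGrad variants and rates that depend on the current stochastic gradient. None of these bounds allows an arbitrary schedule chosen after the objective. The same is true of recent lower bounds for predetermined schedules on smooth convex functions, such as [10].

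**Convergence analysis for Adam.** Reshuffled Adam is analyzed in [11] under bounded smoothness and in [1] under relaxed smoothness. Deterministic rates under relaxed smoothness appear in [7, 12]. Our upper bound for Adam is a routine argument in this line, and it uses the bounded-update estimate found in [1]. The new part of the separation is the lower bound.

**Schedules and feedback.** Agarwal et al. [13] investigate empirically how much of an adaptive method's performance comes from its implicit schedule. Our question is a theoretical counterpart, in the spirit of the adaptivity gaps of [14].

We borrow exponential walls from [2] and the zero-chain function from [5]. The idea of revealing one coordinate at a time also comes from that line of lower bounds. Escape from an unstable equilibrium by small noise is a classical theme [15].

## 3 Preliminaries

**Notations.** Norms are Euclidean or spectral, and logarithms have base $2$. Fix $L_0,L_1,\Delta>0$ and $0<\epsilon\le L_0/L_1$, and put

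$$N=\frac{L_1\Delta}{\epsilon},\qquad Q=\frac{L_0\Delta}{\epsilon^2}\ge N.$$

Throughout, $N$ exceeds a sufficiently large absolute constant. The letters $c,C$ denote positive absolute constants unless stated otherwise. A tilde hides powers of $\log N$. For a run $(w_t)$, let

$$\mathsf T=\inf\{t:\|\nabla f(w_t)\|\le\epsilon\}.$$

**Algorithms.** The indices $i_0,i_1,\dots$ are obtained by concatenating independent uniform permutations of the components. A *schedule* is any deterministic sequence $\eta_t\ge0$. It need not be bounded or monotone, and it may change within an epoch. Randomly reshuffled SGD (RR SGD) is

$$w_{t+1}=w_t-\eta_t\nabla f_{i_t}(w_t).$$

RR Adam starts from $m_{-1}=\nu_{-1}=0$ and uses coordinate-wise operations, with $0/0=0$:

$$\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)\nabla f_{i_t}(w_t),\\
\nu_t&=\beta_2\nu_{t-1}+(1-\beta_2)\nabla f_{i_t}(w_t)^{\odot2},\\
w_{t+1}&=w_t-\alpha\,m_t/(\sqrt{\nu_t}+\xi).
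\end{aligned}$$

**Assumptions.** We use the setting of [1].

**Assumption 3.1.** Each $f_i$ is nonnegative and $C^2$, with $\|\nabla^2f_i\|\le L_0+L_1\|\nabla f_i\|$. The initial point satisfies $f(w_0)\le\Delta$.

**Assumption 3.2.** Everywhere, $\frac1n\sum_i\|\nabla f_i\|^2\le D_1\|\nabla f\|^2+D_0$.

By Grönwall's inequality, any function $h$ with the Hessian bound of Assumption 3.1 satisfies

$$\|\nabla h(w')-\nabla h(w)\|\le\Big(\frac{L_0}{L_1}+\|\nabla h(w)\|\Big)\big(e^{L_1\|w'-w\|}-1\big).\tag{1}$$

Our hard instances obey the Hessian bound with $(L_0/2,L_1/2)$. By (1), they also obey the first-order form of the condition used in [1].

## 4 No Schedule Matches Adam under the $(L_0,L_1)$-smooth condition

**Theorem 4.1.** There are three $C^\infty$ components and an initial point that satisfy Assumptions 3.1 and 3.2, with $D_0=0$ and $D_1=1+N^{-2}$, and have the following properties.

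(a) For every schedule and every integer $T\ge1$, RR SGD satisfies

$$\Pr(\mathsf T\le T)\le\frac{C\,T\log^{14}N}{N^2}.$$

(b) Let $0\le\beta_1<\sqrt{\beta_2}<1$ and $0\le\xi\le\epsilon$. There are $c_\beta,C_\beta>0$, depending only on $(\beta_1,\beta_2)$, such that for $N\ge C_\beta$, RR Adam with $\alpha=c_\beta/(L_1\log^3N)$ satisfies

$$\mathsf T\le C_\beta N\log^3N$$

for every ordering.

**Explanation for Theorem 4.1.** The schedule may depend on all three components, on the initial point and on $T$. It lacks only the permutations of the current run. By conditioning, the bound also covers random schedules independent of those permutations, including rates recorded from an earlier adaptive run.

**On trying several seeds.** Suppose runs are restarted from $w_0$ with fresh permutations, and each schedule and run length is chosen after seeing the earlier runs. Since (a) is linear in $T$, a union bound gives the same estimate for any total budget of $T$ steps.

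**On tightness.** A standard descent argument gives the converse.

**Proposition 4.2.** Fix $n$ and $D_1$, and let $D_0=0$. There is a constant rate, of order $1/(L_0+L_1^2\Delta)$, with which RR SGD has $\mathsf T=O_{n,D_1}(Q+N^2)$ on every problem satisfying Assumptions 3.1 and 3.2, for every ordering.

The term $Q$ is unavoidable by [5]. Hence, for $n=3$, $D_0=0$ and any fixed $D_1>1$, the worst-case median running time of the best problem-specific schedule is $\tilde\Theta(Q+N^2)$.

## 5 Proof sketch

**Stage I: An arrival time that encodes $J$ bits.** The objective has a narrow valley that steepens through $J\approx2\log N$ segments. Gradient flow spends time $(1+\omega_j)\tau_j$ in segment $j$, where $\omega_j\in\{0,1\}$ and $\tau_{j+1}=\tau_j/(2+1/J)$. Since the ratio exceeds $2$, the total time determines the word $\omega$, even after small relative errors.

The valley bends slightly into a new coordinate at short intervals. A step that skips a bend lands outside a high wall and can never return. A successful run must therefore follow the valley closely, and its learning rates must add up to the flow time.

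It follows that, under one schedule, different words lead to arrival at different *iterations*. At most $T$ of the $2^J$ words can be solved in $T$ steps.

**Stage II: Letting the shuffle choose the word.** Before it steepens, the valley passes $J$ symmetric ridges. Each ridge amplifies the shuffling noise and stores its sign in a separate coordinate. These signs form $\omega$.

A schedule can cancel the noise of two opposite components by making their rates slightly unequal. The third component prevents this, because the cancellation conditions for its three possible positions in the epoch are incompatible. Symmetry then makes all words equally likely, whatever the schedule.

Adam is unaffected, because its step lengths stay bounded as the valley steepens.

## 6 Comparison Between Schedules in the Full-Batch Case

With exact gradients a fast schedule exists, but it may have to be complicated. Let $\mathcal F$ consist of the problems with $n=1$, in any dimension, that satisfy Assumption 3.1. Let $\mathcal M_K$ consist of the schedules whose time axis splits into at most $K$ intervals of monotonicity. Define

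$$\mathcal T_{\rm pieces}(K)=\sup_{\mathcal F}\ \min_{\eta\in\mathcal M_K}\mathsf T,
\qquad
\mathcal T_{\rm list}(K)=\inf_{|\mathcal S|\le2^K}\ \sup_{\mathcal F}\ \min_{\eta\in\mathcal S}\mathsf T,$$

where $\mathcal S$ ranges over sets of schedules. The second quantity charges only for the best trial.

**Theorem 6.1.** For every integer $1\le K\le N$, both quantities are at least

$$c\Big(Q+\frac{N^2}{K\log^{14}N}\Big).$$

Conversely,

$$\mathcal T_{\rm pieces}(K)\le C\Big(Q+\frac{N^2}K\Big),\qquad
\mathcal T_{\rm list}(K)\le C\Big(Q+\frac{N^2\log N}K\Big).$$

**Finding 1.** A warm-up followed by a decay has $K=2$. Even if its shape is chosen in hindsight, it improves on a constant rate by at most logarithmic factors in the worst case.

**Finding 2.** Clipping and the norm version of Adam attain $O(Q)$ [4, 7]. Matching this requires $K=\tilde\Omega(L_1^2\Delta/L_0)$ monotone pieces, or a list whose size is exponential in this quantity.

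## 7 Discussion

**Insights for Practitioners.** Under non-uniform smoothness, a good schedule must anticipate when steep regions will be reached. Theorem 4.1 shows that these times can depend strongly on the seed, even when every mini-batch gradient is almost exact.

**Limitations of Theorem 4.1.** The objective is a nonconvex worst-case construction in dimension $O(N^2)$, and Adam moves only $O(\log^3N)$ of its coordinates. Part (b) concerns this instance and is not a dimension-free guarantee for the whole class. The lower bound covers scalar, nonnegative rates without momentum. It does not separate Adam from other feedback rules, such as clipping. We have not optimized the logarithmic factors.

## 8 Conclusions and Future directions

Under reshuffling, Adam can be quadratically faster than SGD with the best schedule for the problem. With exact gradients a schedule can close the worst-case gap, and Theorem 6.1 gives the complexity it must have to do so.

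**Future Directions.** We do not know whether Theorem 4.1 holds in bounded dimension, or when momentum and per-coordinate rates may also be scheduled.

## Appendix A: The hard instances

### A.1 Notations and construction

We first work with target gradient norm $1$ and rescale after Lemma A.2.

Let $\ell=C_0\lceil\log N\rceil$, where $C_0$ is a sufficiently large absolute integer, and take $N$ large in terms of $C_0$. The constants in the lemmas below do not depend on $C_0$.

Given an integer $1\le K\le N/(2\ell^7)$, let $J$ be the largest integer with $K\ell^72^{J/2}\le N$, and put $q=2+1/J$. Then

$$2\le J\le\frac{2\ell}{C_0},\qquad
\frac{N^2}{2K^2\ell^{14}}<2^J\le\frac{N^2}{K^2},\qquad
2^J\le q^J\le2^{J+1}.\tag{2}$$

**Scalar functions.** Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. With $H=N^{10}$, set

$$B(t)=(1+H)^{\psi(t)-\psi(t-2)}-1.$$

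This function is nonnegative, is supported on $[0,3]$, equals $H$ on $[1,2]$, and satisfies $|B'|\le C\ell(1+B)$. Define

$$W(r)=\int_0^r\big(B(t-1)-B(t-4)\big)\,dt,\qquad
\phi(u)=\frac{\int_{-\infty}^{3u}B}{\int_{\mathbb R}B}.$$

The wall $W$ is nonnegative and vanishes outside $[1,7]$. It satisfies $W(4)\ge H$, $W'\le0$ on $[4,\infty)$, and $W'=-H$ on $[5,6]$. The switch $\phi$ equals $0$ for $u\le0$ and $1$ for $u\ge1$. Moreover,

$$|W''|\le C\ell(1+|W'|),\qquad 0\le\phi'\le3,\qquad|\phi''|\le C\ell(\phi'+1/H).\tag{3}$$

**Segments and cells.** Put $P=2JK$. Lay out consecutive segments $[S_{p-1},S_p]$ for $0\le p\le P$, with $S_{-1}=0$. Segment $p$ has length $\lambda_p$ and nominal slope $g_p$.

- Segment $0$ has $g_0=10\ell$ and $\lambda_0=(2J+1)\ell^3$. It is cut into *cells* of length $\ell$.
- For $p\ge1$, let $j(p)$ be the distance from $p$ to the nearest multiple of $2J$. Set $g_p=g_0q^{j(p)/2}$ and $\lambda_p=\ell^2q^{(J-j(p))/2}$. This segment is cut into $\ell$ equal cells.

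For $1\le k\le K$, call segment $p_k=(2k-1)J$ the $k$-th *throat*. Call segments $p_k-J+1,\dots,p_k$ the $k$-th *funnel*. Along a funnel, the times $\tau_p=\lambda_p/g_p$ decrease by the factor $q$ from one segment to the next. Also,

$$E:=\sum_pg_p\lambda_p\le CK\ell^52^{J/2}\le CN/\ell^2.\tag{4}$$

Let $\pi_p(s)=\psi(s-S_{p-1})-\psi(s-S_p)$ and $\Pi_p(s)=\int_{-\infty}^s\pi_p\in[0,\lambda_p]$. For numbers $\omega_p\in[0,1]$ that vanish outside the funnels, define

$$G^\omega(s)=E-\sum_p(1-\omega_p/2)\,g_p\Pi_p(s)\ge0.$$

We call $\omega$ a *word* if its entries are $0$ or $1$. There are $2^{JK}$ words.

**Three components.** This part is used only with $K=1$. Index the components by $i\in\{-1,0,1\}$. Put $\sigma=1/N$, $\mu_{\pm1}=1$, $\mu_0=1+\sigma$ and $\zeta(u)=\psi(2-|u|)$. Define

$$R_i(u)=1+\mu_i\int_u^\infty t\zeta(t)\,dt-i\sigma\int_0^u\zeta(t)\,dt.$$

These functions are nonnegative and bounded together with their first two derivatives. They satisfy

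$$-R_i'(u)=\zeta(u)(\mu_iu+i\sigma),\qquad R_{-i}(-u)=R_i(u).\tag{5}$$

For $1\le j\le J$, let $\chi_j(s)=\psi(s-(2j-1)\ell^3)-\psi(s-2j\ell^3)$. It is supported in the *window* $I_j=[(2j-1)\ell^3,\,2j\ell^3+1]$, which lies inside segment $0$. For $\theta\in\mathbb R^J$, set

$$G_i(s,\theta)=G^{\omega(\theta)}(s)+\sum_{j=1}^J\chi_j(s)R_i(\theta_j),\qquad\omega_j(\theta)=\phi(\theta_j).$$

**The curve.** Let $0=x_0<\dots<x_{d'}=S_P$ be the cell endpoints. Define $\gamma:\mathbb R\to\mathbb R^{1+d'}$ by

$$\gamma^{(0)}(s)=s,\qquad\gamma^{(k)}(s)=8\,\psi\Big(\frac{s-x_{k-1}}{x_k-x_{k-1}}\Big).$$

Every cell has length at least $\ell$, and only one coordinate $k\ge1$ varies at a time. Hence

$$\|\gamma'-(1,0,\dots,0)\|+\|\gamma''\|+\|\gamma'''\|=O(1/\ell).\tag{6}$$

Let $r(y)$ be the distance from $y$ to the curve. When $r(y)<100$, let $\gamma(s(y))$ be the nearest point, which is unique by Lemma A.1.

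**The chain.** We use the following result of Carmon et al. [5], after adding a constant to their bounded function. For each $k$ there is a $C^\infty$ function $Z_k:\mathbb R^k\to[0,Ck]$ such that:

- $\|\nabla Z_k\|\le C\sqrt k$ and $\|\nabla^2Z_k\|\le C$;
- if $z$ is supported on its first $j$ coordinates, then $\nabla Z_k(z)$ is supported on its first $j+1$;
- if the last coordinate of $z$ is zero, then $\|\nabla Z_k(z)\|>1$.

Take $Z=Z_{\lceil N^2\rceil+1}$.

**The objectives.** For $G=G_i$ or $G=G^\omega$, put

$$F(s,r,\theta,z)=W(r)+\big(1-\psi(r-5)\big)G+\psi(r-5)Z(z).$$

Substituting $s=s(y)$ and $r=r(y)$ defines nonnegative functions $f_i$ and $f^\omega$ of $w=(y,\theta,z)$. They equal $Z(z)$ whenever $r\ge7$. The variable $\theta$ is omitted for $f^\omega$. The initial point is $w_0=(\gamma(1),0,0)$, where each objective is at most $E$.

### A.2 Auxiliary Lemmas

**Lemma A.1 (Geometry).** On $\{r<100\}$ the function $s$ is well defined and smooth, with $\|\nabla s\|=1+O(1/\ell)$ and $\|\nabla^2s\|\le C$. Put $y^\perp=y-\gamma(s(y))$. On $\{1\le r<100\}$ we have $\nabla r=y^\perp/r\perp\nabla s$ and $\|\nabla^2r\|\le C$. Furthermore:

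(i) If $y'=y+a\nabla s(y)+by^\perp$ and $r(y),r(y')<5$, then $s(y')-s(y)=(1+O(1/\ell))\,a$.

(ii) If $5\le r(y)<7$ and $y'=y+a\nabla s(y)+b\nabla r(y)$ with $b\ge4|a|$, then $r(y')\ge r(y)$.

*Proof.* Any $s$ with $\|y-\gamma(s)\|<100$ lies in the interval $|s-y^{(0)}|<100$. If such an $s$ exists, then $\|y-\gamma\|\le400$ on the whole interval. By (6), the second derivative of $\frac12\|y-\gamma(s)\|^2$ there is $1+O(1/\ell)$. Thus the nearest point is the only critical point in the interval. The implicit function theorem gives

$$\nabla s=\frac{\gamma'(s)}{\|\gamma'(s)\|^2-\langle y^\perp,\gamma''(s)\rangle}.$$

Differentiating this formula and $r=\|y^\perp\|$ gives the derivative bounds.

For (i), write $s=s(y)$ and $s'=s(y')$. The definition of $y'$ gives $\langle y'-\gamma(s),\gamma'(s)\rangle=(1+O(1/\ell))a$. Since $(y')^\perp\perp\gamma'(s')$, the same inner product equals

$$\langle\gamma(s')-\gamma(s),\gamma'(s)\rangle+\langle(y')^\perp,\gamma'(s)-\gamma'(s')\rangle=(1+O(1/\ell))(s'-s).$$

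For (ii), put $y''=y+b\nabla r(y)$ and $\bar r=r(y)+b$. If $\bar r<100$, uniqueness of the critical point gives $r(y'')=\bar r$. Otherwise (6) gives, for every $s'$,

$$\|y''-\gamma(s')\|^2\ge\bar r^2-C\bar r|s'-s|/\ell+|s'-s|^2\ge(0.9\,\bar r)^2.$$

In both cases $r(y'')\ge r(y)+b/2$. Finally, $\|y'-y''\|\le2|a|\le b/2$. ∎

**Lemma A.2 (Admissibility).** Each of the functions $h=f^\omega$, $h=f_i$ and $h=f=\frac13\sum_if_i$ is $C^\infty$ and satisfies

$$\|\nabla^2h\|\le C_1\ell(1+\|\nabla h\|)$$

for an absolute constant $C_1$. Moreover, $\|\nabla f_i-\nabla f\|\le\|\nabla f\|/N$.

*Proof.* Smoothness holds because $F$ is independent of $r$ for $r\le1$, and of $(s,r)$ for $r\ge7$. Lemma A.1 gives

$$\tfrac12\|\nabla F\|\le\|\nabla h\|\le2\|\nabla F\|,\qquad\|\nabla^2h\|\le C(\|\nabla^2F\|+\|\nabla F\|).$$

It therefore suffices to bound $\nabla^2F$.

For $r\le5$ we have $F=W+G$, and (3) handles $W$. Adjacent slopes have bounded ratio, and the first and last slopes equal $10\ell$. Hence $|\partial_s^2G|\le C(\ell+|\partial_sG|)$. At most two of the derivatives $\partial_s\partial_{\theta_j}G$ are nonzero, and each is at most $C(1+|\partial_sG|)$ in absolute value. The $\theta$-block of the Hessian is diagonal. Since $\partial_{\theta_j}G=\frac12g_j\Pi_j\phi'+O(1)$ and $g_j\Pi_j\le H$, (3) gives

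$$|\partial_{\theta_j}^2G|\le C+C\ell\, g_j\Pi_j\,(\phi'+1/H)\le C\ell(1+|\partial_{\theta_j}G|).$$

For $5\le r\le6$, the gradient and Hessian of $F-W$ have norm at most $N^3$, while $W'=-H$ and $W''=0$. Thus

$$-\partial_rF\ge H/2,\qquad|\partial_sF|\le N^3,\qquad\|\nabla^2F\|\le N^3.\tag{7}$$

For $r\ge6$ we have $F=W+Z$, and the bound is immediate.

The gradients of the three components differ by at most $C\sigma$. They differ only when $r<6$ and $s$ lies in a window. At such points $\|\nabla f\|\ge c\ell$, because of the slope $g_0$ or of (7). This proves the relative error bound. The Hessian bound for $f$ follows by averaging. ∎

**Rescaling.** Put $\rho=L_1/(2C_1\ell)$, and replace each objective $h$ by $(\epsilon/\rho)h(\rho\,\cdot)$, started at $w_0/\rho$. This multiplies gradients by $\epsilon$ and maps schedules bijectively to schedules. The Hessian bound now holds with constants $(L_1\epsilon/2,L_1/2)$, and $L_1\epsilon\le L_0$. By (4), the initial value is at most $\epsilon E/\rho\le\Delta$. Finally,

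$$\tfrac13\sum_i\|\nabla f_i\|^2=\|\nabla f\|^2+\tfrac13\sum_i\|\nabla f_i-\nabla f\|^2\le(1+N^{-2})\|\nabla f\|^2.$$

Both assumptions therefore hold, and it suffices to prove the lower bounds before rescaling.

Consider SGD on the $f_i$, or gradient descent on some $f^\omega$. Call the run *safe* at time $t$ if $r(y_t)<5$. In that case write $s_t=s(y_t)$, and let $v_t=-\partial_sG\ge0$, evaluated at $w_t$ for the component in use.

**Lemma A.3 (No shortcuts).** The following hold for every schedule and ordering.

(i) A run that is safe at time $t+1$ was safe at all earlier times, and

$$s_{t+1}-s_t=(1+O(1/\ell))\,\eta_tv_t.\tag{8}$$

If also $s_t\le x_{k-1}$, then $s_{t+1}<x_k$. That is, no cell is skipped.

(ii) If $\mathsf T\le N^2$, then the run is safe at time $\mathsf T$ and $s_{\mathsf T}>S_P$.

*Proof.* For $5\le r\le6$, (7) shows that every step satisfies the hypothesis of Lemma A.1(ii). The same holds for $6\le r<7$, where $\partial_sF=0$ and $\partial_rF\le0$. For $r\ge7$ the variable $y$ does not move. Thus an unsafe run stays unsafe.

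Lemma A.1(i) gives (8), so $s_t$ is nondecreasing along a safe run. Suppose $s_t\le x_{k-1}$. Then coordinate $k$ of $\gamma(s_u)$ and of $\gamma'(s_u)$ vanishes for all $u\le t$. By induction, $y^{(k)}_u=0$ for all $u\le t+1$. If $s_{t+1}\ge x_k$, then $r(y_{t+1})\ge\gamma^{(k)}(s_{t+1})=8$, contradicting safety.

For (ii), note that $z_t$ is supported on its first $t$ coordinates. An unsafe iterate with $t\le N^2$ therefore has gradient norm greater than $1$, by (7) if $r\le6$ and by the chain property if $r\ge6$. A safe iterate with $1\le s_t\le S_P$ has gradient norm at least $c\ell>1$. ∎

Let $t_p$ be the first time at which the run is safe and $s_t\ge S_p$, with $t_p=\infty$ if there is none.

**Lemma A.4 (Arrival times determine the word).** Fix a schedule.

(i) For gradient descent on $f^\omega$, where $\omega$ is a word, every funnel segment $p$ with $t_p<\infty$ satisfies

$$\sum_{t_{p-1}\le t<t_p}\eta_t=(1+\omega_p+O(1/\ell))\,\tau_p.\tag{9}$$

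(ii) Suppose two words first differ in funnel $k$, and both runs have $t_{p_k}<\infty$. Then their values of $t_{p_k}$ differ.

Both statements also hold for two SGD runs that share $(t_0,y_{t_0})$ and whose $y$-coordinates follow these gradient descents from then on, while safe.

*Proof.* Because no cell is skipped, $s_{t_{p-1}}$ and $s_{t_p}$ lie in the first cells of segments $p$ and $p+1$. Since $\lambda_{p+1}\le2\lambda_p$, their difference is $(1+O(1/\ell))\lambda_p$.

Put $\bar v=(1-\omega_p/2)g_p$. Every intervening step has $v_t=\bar v$, except those that start in $[S_{p-1},S_{p-1}+1]$. The exceptional steps have $v_t\in[\bar v/4,4\bar v]$, and together they advance $s$ by at most $2\lambda_p/\ell$. Summing (8) and using $\lambda_p/\bar v=(1+\omega_p)\tau_p$ proves (9).

For (ii), let $p$ be the first index at which the words differ. The two $y$-paths agree up to and including their common time $t_{p-1}$. Also,

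$$\sum_{p<p'\le p_k}\tau_{p'}\le\frac{\tau_p}{q-1}=\frac{J}{J+1}\,\tau_p.$$

By (9), the two values of $\sum_{t_{p-1}\le t<t_{p_k}}\eta_t$ differ by at least

$$\Big(\frac1{J+1}-\frac C\ell\Big)\tau_p.$$

This is positive by (2) when $C_0$ is large. The sums have the same summands and the same starting index, so their ending indices differ. ∎

## Appendix B: Proof of Theorem 4.1

### B.1 Proof of part (a)

Take $K=1$ and fix a schedule. By (2), we may assume $T\le2^J\le N^2$.

**Lemma B.1 (The signs are decided).** For each $j$,

$$\Pr\big(t_0\le T\text{ and }|\theta_{t_0,j}|<1\big)\le(5/6)^\ell.$$

*Proof.* By (5), a safe run satisfies

$$\theta_{t+1,j}=\theta_{t,j}+\eta_t\,\chi_j(s_t)\,\zeta(\theta_{t,j})\,(\mu_{i_t}\theta_{t,j}+i_t\sigma).$$

Once $|\theta_{t,j}|\ge1$, it cannot decrease. On the event in question, therefore, $|\theta_{t,j}|<1$ for all $t\le t_0$.

*Reduction to a linear recursion.* Let $t^*$ be the first multiple of $3$ at which the run is safe and $s_t\ge(2j-1)\ell^3+1$. On our event, each step that starts in the window advances $s$ by at most $2\ell$ and has $v_t=10\ell+O(1)$. By (8), its rate is at most $1/3$. Also by (8), the rates from $t^*$ until $s$ first exceeds $2j\ell^3$ sum to at least $\ell^2/12$. During these steps, $\theta_{t,j}$ agrees with the solution of

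$$u_{t+1}=(1+\mu_{i_t}\eta_t)u_t+i_t\sigma\eta_t,\qquad u_{t^*}=\theta_{t^*,j}.\tag{10}$$

Condition on the history before the stopping time $t^*$. Split the later epochs into blocks, closing each block as soon as its rates sum to at least $\ell/20$. These blocks are now deterministic. On our event, the first $\ell$ blocks fit into the period just described, because $\ell(\ell/20+1)<\ell^2/12-1$.

We may therefore assume that these $\ell$ blocks exist, end by time $T$, and contain only rates at most $1/3$. Otherwise the event has conditional probability zero. It suffices to show that, from any starting value, (10) ends a block outside $(-1,1)$ with probability at least $1/6$.

*The noise cannot be cancelled.* Take the first epochs of a block, until their rates sum to at least $1$. This sum is at most $2$. One of these epochs has rates $h_1,h_2,h_3$ with $h:=\max(h_1,h_2,h_3)\ge1/T\ge N^{-2}$.

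Consider the orders $(i,-i,0)$, $(0,i,-i)$ and $(i,0,-i)$ for this epoch. Changing $i$ from $-1$ to $1$ changes its output by $2\sigma(1+\mu_0h_3)e_1$, $2\sigma e_2$ and $2\sigma e_3$, respectively, where

$$\begin{aligned}
e_1&=h_1(1+h_2)-h_2,\\
e_2&=h_2(1+h_3)-h_3,\\
e_3&=h_1(1+\mu_0h_2)(1+h_3)-h_3.
\end{aligned}$$

These quantities satisfy the identity

$$e_3-(1+h_3)e_1-e_2=\sigma h_1h_2(1+h_3).\tag{11}$$

Suppose all three have absolute value below $\sigma h^2/100$. Then

$$h_1\le h_2+\frac h{100},\qquad h_2\le\frac43h_1+\frac h{100},\qquad h_3\le\frac43h_2+\frac h{100}.$$

These inequalities give $h_2\ge0.74h$ and $h_1\ge h/2$. The right side of (11) is then at least $\sigma h^2/4$, while the left side is at most $\sigma h^2/30$. This is a contradiction.

Hence two of the six orders give outputs that differ by at least $\sigma^2h^2/50\ge N^{-6}/50$, whatever the input.

*Amplification.* Fix the orders of all other epochs in the block. The remaining steps multiply this difference by

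$$\prod_t(1+\mu_{i_t}\eta_t)\ge\exp\big((\ell/20-2)/2\big)>100N^6.$$

The two final values thus differ by more than $2$, so at least one lies outside $(-1,1)$. Applying this to the $\ell$ blocks in turn proves the lemma. ∎

Let $\mathcal A$ be the event that $t_0\le T$ and $|\theta_{t_0,j}|\ge1$ for all $j$. By Lemmas A.3(ii) and B.1,

$$\Pr(\{\mathsf T\le T\}\setminus\mathcal A)\le J(5/6)^\ell\le2^{-J}.\tag{12}$$

Regard $\mathcal A$ as a set of equally likely orderings of the first $\lceil T/3\rceil$ epochs. On $\mathcal A$, define $\iota_j$ by exchanging the labels $1$ and $-1$ in every epoch that contains a step $t<t_0$ with $s_t\in I_j$. No epoch meets two windows, since windows are $\ell^3-1$ apart and a step in this region advances $s$ by at most $2\ell$.

Up to time $t_0$, the new run is the old run with $\theta_j$ negated. This follows by induction from $\theta_{0,j}=0$, by distinguishing three cases.

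- In $I_j$, the label and $\theta_j$ are both negated, and (5) applies.
- In another window, the label is unchanged and the objective does not depend on $\theta_j$.
- Elsewhere in segment $0$, the objective depends on neither the label nor $\theta$.

In particular, $\iota_j$ preserves $\mathcal A$, the time $t_0$, and the $y$-path up to $t_0$. The maps $\iota_1,\dots,\iota_J$ are therefore commuting involutions. They partition $\mathcal A$ into orbits of size $2^J$. Within an orbit, $(t_0,y_{t_0})$ is constant and $\omega(\theta_{t_0})$ takes each word exactly once.

After time $t_0$, and while the run is safe, all $\chi_j(s_t)$ and $\phi'(\theta_{t,j})$ vanish. Thus $\theta$ is frozen and $y$ follows gradient descent on $f^{\omega(\theta_{t_0})}$. By Lemmas A.3(ii) and A.4, the members of an orbit with $\mathsf T\le T$ have distinct values $t_J\in\{1,\dots,T\}$. There are at most $T$ of them.

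Combining this count with (12) and (2) gives

$$\Pr(\mathsf T\le T)\le\frac{T+1}{2^J}\le\frac{4T\ell^{14}}{N^2}.\qquad∎$$

### B.2 Proof of part (b)

Use the rescaled instance, in units where $L_1=\epsilon=1$. Then $\|\nabla^2f\|\le1+\|\nabla f\|$, $f(w_0)\le N$ and $\xi\le1$. The variables $(y,\theta)$ have total dimension $d=O(\log^3N)$. In this subsection, constants may depend on $(\beta_1,\beta_2)$, and $c_\beta$ is chosen so that $\alpha d$ is sufficiently small.

Put $u_t=m_t/(\sqrt{\nu_t}+\xi)$. The Cauchy–Schwarz inequality gives

$$\|u_t\|_\infty\le A:=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}}.$$

Suppose inductively that $w_0,\dots,w_t$ all have $r<4$, and that $\Gamma:=\|\nabla f(w_t)\|>1$. No gradient so far has had a $z$-component. Hence each step, including the next one, has length at most $h=\alpha A\sqrt d$. By (1) and Lemma A.2, for $0\le k\le t$,

$$\|\nabla f_{i_{t-k}}(w_{t-k})-\nabla f(w_t)\|\le2\Gamma(kh+1/N)e^{kh}.$$

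Since $h$ is small, the geometric weights in $m_t$ and $\nu_t$ dominate this growth. Every coordinate of $\sqrt{\nu_t}+\xi$ is therefore at most $C\Gamma$, and

$$m_t=(1-\beta_1^{t+1})\nabla f(w_t)+\delta_t,\qquad\|\delta_t\|\le C(h+1/N)\Gamma.$$

The quantity $\sqrt d\,(h+1/N)=A\alpha d+\sqrt d/N$ is small, so

$$(1-\beta_1^{t+1})\langle\nabla f(w_t),u_t\rangle\ge\frac{\|m_t\|^2}{C\Gamma}-A\sqrt d\,\|\delta_t\|\ge c\Gamma.$$

By (1), the Hessian has norm at most $C\Gamma$ along the next step. For $0\le\alpha'\le\alpha$, it follows that

$$f(w_t-\alpha'u_t)\le f(w_t)-c\alpha'\Gamma+C\Gamma(\alpha')^2d\le f(w_t)-c\alpha'/2.$$

Thus $f\le f(w_0)$ along the whole step. Since $W(4)\ge H>E$, the step cannot meet $\{r=4\}$, and the induction continues. Every step before time $\mathsf T$ decreases $f$ by at least $c\alpha/2$. Hence $\mathsf T\le CN/\alpha\le C_\beta N\log^3N$. ∎

### B.3 Proof of Proposition 4.2

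Constants here depend on $n$ and $D_1$. Assumption 3.2 gives $\|\nabla f_i\|\le C\|\nabla f\|$. Hence the Hessians of $f$ and of each $f_i$ have norm at most $C(L_0+L_1\|\nabla f\|)$.

Let an epoch start at $w$, and put $\Gamma=\|\nabla f(w)\|$ and $L=L_0+L_1\Gamma$. By (1), on a ball of radius $c\Gamma/L$ around $w$, all component gradients are $O(\Gamma)$ and all Hessians are $O(L)$.

For $\eta\le c'/L$ with $c'$ small, the epoch stays in this ball. Its displacement is $-n\eta\nabla f(w)+O(\eta^2L\Gamma)$, so it decreases $f$ by at least $n\eta\Gamma^2/2$.

Taking $\eta=c'/L$ shows that $\Gamma^2\le CL\Delta$ whenever $f(w)\le\Delta$. Thus $L\le C(L_0+L_1^2\Delta)$ on this sublevel set. A constant rate of order $1/(L_0+L_1^2\Delta)$ is therefore admissible in every epoch, and $\mathsf T\le2\Delta/(\eta\epsilon^2)=O(Q+N^2)$. ∎

## Appendix C: Proof of Theorem 6.1

**Part I: Lower bounds.** Rescale the chain $Z_{\lfloor cQ\rfloor}$ so that its gradients are multiplied by $\epsilon$ and its Hessian is bounded by $L_0/2$. Its initial value is at most $\Delta$ when $c$ is small, and every schedule started at $0$ needs at least $\lfloor cQ\rfloor$ steps. This proves the term $cQ$. Since $Q\ge N$, it also settles the case $K>N/(4\ell^7)$. Assume from now on that $K\le N/(4\ell^7)$.

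*Lists.* Use $K$ funnels, and let $T\le N^2$. For a fixed schedule, Lemmas A.3(ii) and A.4(ii) show that the map

$$\omega\longmapsto(t_{p_1}<\dots<t_{p_K})$$

is injective on the words solved within $T$ steps. There are thus at most $\binom TK\le(eT/K)^K$ such words. If $2^K$ schedules together solve all $2^{JK}$ words, then

$$T\ge\frac{K2^J}{2e}\ge\frac{cN^2}{K\ell^{14}}.$$

*Monotone pieces.* Use $2K$ funnels, with the corresponding $J$, and the word $\omega=0$. Suppose a schedule in $\mathcal M_K$ has $\mathsf T\le N^2$.

Let $u_k=t_{p_k-1}$ be the first step that starts in throat $k$. By (9), $\eta_{u_k}\le2\tau_J$. At least $K$ of the $2K-1$ intervals $[u_k,u_{k+1}]$ lie inside a single monotone piece. On each of them, every rate is at most $2\tau_J$.

Each such interval contains all steps in the first segment of funnel $k+1$. By (9), the rates of these steps sum to at least $\tau_1/2$. The interval therefore contains at least $\tau_1/(4\tau_J)\ge2^{J-3}$ steps. Hence

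$$\mathsf T\ge K2^{J-3}\ge\frac{cN^2}{K\ell^{14}}.$$

**Part II: Upper bounds.** Put

$$\bar L=L_0+\frac{10L_1^2\Delta}K,\qquad\Lambda(w)=\sqrt{\bar L^2+L_1^2\|\nabla f(w)\|^2}.$$

Then $\|\nabla^2f\|\le\sqrt2\,\Lambda$ and $\|\nabla\Lambda\|\le\sqrt2\,L_1^2\|\nabla f\|$.

Consider a step $w'=w-\eta\nabla f(w)$ with $\eta\le1/(4\Lambda(w))$, and let $\Gamma=\|\nabla f(w)\|$. By (1), the gradient stays within $\Gamma/2$ of $\nabla f(w)$ along the step. Therefore

$$f(w)-f(w')\ge\frac{\eta\Gamma^2}2,\qquad|\Lambda(w')-\Lambda(w)|\le5L_1^2\big(f(w)-f(w')\big).\tag{13}$$

*Monotone pieces.* Run gradient descent in phases. A phase that starts at $\bar w$ uses the rate $2^{-k}/\bar L$, with $k$ an integer, that lies in

$$\Big(\frac1{16\Lambda(\bar w)},\ \frac1{8\Lambda(\bar w)}\Big].$$

The phase ends once $f$ has dropped by more than $\Delta/K$, so there are at most $K$ phases.

By induction using (13), every step of a phase starts at a point where $|\Lambda-\Lambda(\bar w)|\le5L_1^2\Delta/K\le\Lambda(\bar w)/2$. Thus $\eta\Lambda\in[1/32,3/16]$ throughout. While $\Gamma>\epsilon$, each step decreases $f$ by at least

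$$\frac{\Gamma^2}{64\Lambda}\ge\frac{\epsilon^2}{64(\bar L+L_1\epsilon)}\ge\frac{\epsilon^2}{128\bar L}.$$

The recorded rates form a schedule in $\mathcal M_K$ with $\mathsf T\le128(Q+10N^2/K)$.

*Lists.* Taking $\eta=1/(4\Lambda)$ in (13) gives $\Gamma^2\le8\Lambda\Delta$ whenever $f\le\Delta$. On this sublevel set, it follows that

$$\Lambda\le\bar L+8L_1^2\Delta\le(K+1)\bar L.$$

With $K=1$, this shows that the single rate $1/(8\bar L)$ solves every problem in $O(Q+N^2)$ steps. That suffices when $Q\ge N^2$ or $K\le6\log N$.

Otherwise, use the phased schedules with $K'=\lfloor K/(3\log N)\rfloor$ in place of $K$. Each phase is specified by one of $O(N^2)$ starting times and one of $O(\log N)$ rates. There are thus at most $N^{3K'}\le2^K$ such schedules. On every problem, one of them succeeds within $O(Q+N^2\log N/K)$ steps. ∎
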